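# The Threshold Property in production networks: Index thresholds and increasing failure rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niño-Mora (1998) explained the optimality of WIP (Work-in-Process) caps in a single Markovian queue through a Threshold Property of its throughput-WIP region. We extend this theory to networks of single-server stations linked by fixed precedence constraints, in which elapsed processing times are observed. These include tandem lines, finite buffers, kanban loops and fork-join systems. We prove that (a) if processing times have increasing failure rate (IFR), one index on network states solves the discounted release problem for all holding costs: a job is released when the index exceeds the cost; (b) these index thresholds determine the Min WIP function and, for exponential times with recurring finite-phase input, satisfy the original Threshold Property; (c) the IFR class cannot be enlarged: for every other distribution there are a three-station network, an input schedule and a discount rate for which no such index exists; (d) with IFR times and Poisson input, an index also exists under the time-average criterion. For the original discounted single queue with bounded input capacities, we replace the known sufficient conditions for the Threshold Property by necessary and sufficient ones.

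**Key words.** Throughput-WIP trade-off, release control, stochastic event graphs, increasing failure rate, indexability, achievable performance region.

## 1 Introduction

What takes the place of a WIP cap when jobs visit several stations and processing times are not memoryless? Can the whole throughput-WIP trade-off still be traced by moving one threshold? Two states of such a system may hold the same number of jobs and yet offer very different prospects to a new one. What is needed is a ranking of states that stays valid as the holding cost varies.

For the birth-death model of Chen and Yao (1990), Niño-Mora (1998) showed that the number of jobs gives this ranking. His main theorem assumes concave nondecreasing output capacities with vanishing increments, and nonincreasing input capacities. It establishes the *Threshold Property*, which yields a linear programming (LP) formulation over a polygon and a formula for the minimum WIP at each throughput. Niño-Mora (2001, 2002, 2006) later developed these ideas into a theory of indexability in the sense of Whittle (1988). The applications there include birth-death admission control, under shape conditions on rates and costs, and make-to-order/make-to-stock M/G/1 queues. In both, the states are ordered in advance. Niño-Mora (2023) surveys the subject.

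A second line of work proves that optimal controls are monotone in the state at a fixed cost. See Johansen and Stidham (1980) for a single input-output system, and Weber and Stidham (1987), Veatch and Wein (1992) and Glasserman and Yao (1994) for Markovian networks. Altman, Gaujal and Hordijk (2000) allow general processing times in event graphs, but their controller does not observe the network. To our knowledge, no earlier result gives an index for feedback release control of such networks, or identifies the distributions that guarantee one.

We show that the IFR distributions form exactly this class (Theorems 1 and 2). The proof of sufficiency exchanges the earlier and later release times of two policies. The exchange is the lattice argument of Topkis (1978), and for exponential times it is close in method to the Markovian papers above. With general processing times there is an obstacle: two policies observe different things, so the exchanged policies need not be admissible. We remove it by driving all policies with common planar Poisson processes, a coupling used for renewal processes by Lindvall (1986). The converse shows that the obstacle is real for every distribution that is not IFR.

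The network model does not cover state-dependent capacities. We therefore also return to the Chen-Yao model and determine exactly when the Threshold Property holds there (Theorem 3).

Section 2 sets out the framework and Section 3 the network model. Section 4 states the main results. Section 5 proves the diminishing returns inequality behind them, and Section 6 proves the converse. Section 7 treats the single queue, and Section 8 the time-average criterion. Appendix A constructs the coupling.

## 2 An LP framework for index thresholds

Consider a system whose jobs have release times $R_k$ and departure times $C_k$. Jobs present initially have labels $k\le0$ and $R_k=0$. New jobs have labels $k\ge1$, with $R_k=C_k=\infty$ for a job that is never released. Let $L(t)$ be the number of jobs present at time $t$, with $L(0)$ counting the initial jobs only. For a discount rate $\alpha>0$, the throughput and WIP of a policy $u$ are

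$$\tilde\mu^u=\alpha\,E_u\sum_k e^{-\alpha C_k},\qquad \tilde L^u=\alpha\,E_u\int_0^\infty e^{-\alpha t}L(t)\,dt .$$

For each holding cost $c>0$ we wish to solve

$$\tilde V^*(c)=\max_u\ \{\tilde\mu^u-c\,\tilde L^u\}. \tag{1}$$

Integrating job by job gives the conservation law

$$\tilde\mu^u+\alpha\tilde L^u=\alpha L(0)+\alpha\,E_u\sum_{k\ge1}e^{-\alpha R_k}. \tag{2}$$

Take a sequence of policies numbered $b=0,1,\dots$, where policy $0$ releases nothing. The *Threshold Property* of Niño-Mora (1998, Definition 1) requires the following.

**(P1)** $\tilde\mu^b$ and $\tilde L^b$ increase strictly, and the slopes $c^b=(\tilde\mu^b-\tilde\mu^{b-1})/(\tilde L^b-\tilde L^{b-1})$ decrease strictly to $0$.

**(P2)** For every $b\ge1$, policy $b$ solves (1) at $c=c^b$.

It also has two conditions at the zero-throughput end, namely Assumption 1(v) and part (ii.a) of that definition. In our discounted models both follow from (2): $\tilde\mu^u+\alpha\tilde L^u\ge\alpha L(0)$, with equality for policy $0$ and for the policy that freezes the system. By Theorem 1 of that paper, (P1) and (P2) give the exact formulation

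$$\tilde V^*(c)=\max\left\{\mu-cL:\ (\mu,L)\ge0,\ \ \mu+\alpha L\ge\alpha L(0),\ \ \mu-c^bL\le\tilde\mu^b-c^b\tilde L^b\ \ (b\ge1)\right\}. \tag{3}$$

The next definition lets the system determine the order of its states. It is a form of Whittle's indexability, with the holding cost as the parameter.

**Definition 1 (Index Threshold Property)** The system has the *Index Threshold Property* if there is a bounded measurable function $\gamma\ge0$ on its states such that, for every $c>0$ and every initial state, both of the following policies solve (1):

- $u_c$, which releases a job in state $s$ exactly when $\gamma(s)>c$;
- $u_{c-}$, which releases a job in state $s$ exactly when $\gamma(s)\ge c$.

Both policies process jobs at full speed.

Fix an initial state, and denote the performance pairs of these policies by $(\tilde\mu_c,\tilde L_c)$ and $(\tilde\mu_{c-},\tilde L_{c-})$. For large $c$ they equal the no-release pair $(\tilde\mu_\infty,\tilde L_\infty)$. We say that performance is *continuous* if $(\tilde\mu_{c'},\tilde L_{c'})$ tends to the first pair as $c'\downarrow c$ and to the second as $c'\uparrow c$. Policies may be randomized. The *Min WIP function* is $\tilde L_{\min}(\mu)=\inf\{\tilde L^u:\tilde\mu^u=\mu\}$.

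**Proposition 1 (Efficient Frontier)** *Suppose the Index Threshold Property holds and performance is continuous.*

(a) *For $c<c'$,*
$$0\le c\,(\tilde L_c-\tilde L_{c'})\le\tilde\mu_c-\tilde\mu_{c'}\le c'\,(\tilde L_c-\tilde L_{c'}).$$
*Moreover, $\tilde\mu_{0+}:=\lim_{c\downarrow0}\tilde\mu_c=\sup_u\tilde\mu^u$.*

(b) *For $\tilde\mu_\infty\le\mu<\tilde\mu_{0+}$, let $c(\mu)=\inf\{c>0:\tilde\mu_c\le\mu\}$. The minimum WIP is attained by one initial randomization between $u_{c(\mu)}$ and $u_{c(\mu)-}$, and*
$$\tilde L_{\min}(\mu)=\tilde L_\infty+\int_{\tilde\mu_\infty}^{\mu}\frac{d\nu}{c(\nu)}. \tag{4}$$

(c) *Suppose that, for every $c>0$, the set $\{\gamma>c\}$ is finite and $\tilde\mu_c<\tilde\mu_{0+}$. Then the jump points of $c\mapsto\tilde\mu_c$ form a sequence $c^1>c^2>\cdots$, and the policies $u_{c^b-}$, preceded by the no-release policy, satisfy (P1) and (P2).*

**Proof**
(a) The last two inequalities express the optimality of $u_c$ and $u_{c'}$. Together they force $\tilde L_c\ge\tilde L_{c'}$. For the limit, let $c\downarrow0$ in $\tilde\mu_c\ge\tilde\mu^u-c\tilde L^u$.

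(b) Put $c=c(\mu)>0$. Continuity gives $\tilde\mu_c\le\mu\le\tilde\mu_{c-}$, so a mixture of the two policies has throughput $\mu$. This mixture solves (1), and hence has minimum WIP. Its optimality also gives
$$\tilde L_{\min}(\nu)\ge\tilde L_{\min}(\mu)+(\nu-\mu)/c(\mu)\qquad\text{for all achievable }\nu.$$
Thus $\tilde L_{\min}$ is convex on the stated interval, with subgradient $1/c(\mu)$ at every point. Since $\tilde L_{\min}(\tilde\mu_\infty)=\tilde L_\infty$, integration gives (4).

(c) The performance pair is a step function of $c$, and its jumps can accumulate only at $0$. At a jump point both policies are optimal, so $\tilde\mu_{c-}-\tilde\mu_c=c(\tilde L_{c-}-\tilde L_c)>0$. There are infinitely many jumps because $\tilde\mu_c<\tilde\mu_{0+}$ for all $c$. This gives (P1), and (P2) is part of Definition 1. □

## 3 Model: Release control of a production network

### Model description

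There are $m$ single-server stations. Job $k$ needs one operation $(i,k)$ at each station $i$, and departs when all of them are finished. The network is specified by a finite set of *arcs* $(j,i,\ell)$, where $\ell\ge0$ is an integer. Such an arc makes $(j,k-\ell)$ a *predecessor* of $(i,k)$ for every $k$. An operation may start once its job is released and all its predecessors are finished.

We assume that each $(i,i,1)$ is an arc and that the arcs with $\ell=0$ form no cycle. Arcs $(i,i+1,0)$ give a tandem line, backward arcs with $\ell\ge1$ give finite buffers and kanban loops, and parallel paths give forks and joins. These networks are event graphs in the sense of Baccelli et al. (1992). Server pools and random routing are not included.

Work requirements are independent, with distribution $F_i$ on $(0,\infty)$ at station $i$. We write $S_i$ for a generic requirement and $\bar F_i=1-F_i$.

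Jobs can be released only at *opportunities* $0=\tau_0<\tau_1<\cdots$. These are the epochs of a Markov renewal process with an observed phase $\xi$ in a countable set, independent of the work requirements. A gap may be infinite, in which case the opportunities end. We assume that
$$\beta=\sup_\xi E_\xi\,e^{-\alpha\tau_1}<1 .$$
Poisson input, renewal input and finite deterministic schedules are examples.

An admissible policy releases at most one job at each opportunity, and runs each station at a speed in $[0,1]$. It may randomize and use the whole observed history. It learns the requirement of an operation only when that operation ends.

**Assumption 1 (Increasing Failure Rate)** *Each $F_i$ is IFR: for every $d>0$, the ratio $\bar F_i(a+d)/\bar F_i(a)$ is nonincreasing on $\{a\ge0:\bar F_i(a)>0\}$.*

Exponential, Erlang, uniform and deterministic times all qualify. The rest of this section does not use Assumption 1.

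### States and their order

The state just before a release decision is $s=(\xi,x,a)$. Here $x_i$ counts the released jobs whose operation at station $i$ is unfinished. The number $a_i$ is the work already done on the operation in progress there, and is $0$ if there is none. We require $\bar F_i(a_i)>0$, and $x_j\le x_i+\ell$ for each arc $(j,i,\ell)$. The latter says that predecessors of finished operations are finished. Completions that coincide with an opportunity are recorded first.

The WIP of $s$ is $|s|=\max_i x_i$. A release changes $s$ to the state $s^+$ in which every $x_i$ is larger by one.

We say that $s'$ is *ahead of* $s$, and write $s'\succeq s$, if their phases agree and, for every $i$,
$$x_i'<x_i\qquad\text{or}\qquad x_i'=x_i\ \text{ and }\ a_i'\ge a_i .$$
In particular, $s\succeq s^+$.

### Problem formulation

**Lemma 1 (Full Speed)** *For every admissible policy there is a full-speed admissible policy with the same release times and no later departure times.*

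**Proof**
Run both systems with the same requirements and releases. By induction over predecessors, the full-speed system has always done at least as much work on each operation. It therefore knows each requirement by the time the other system learns it. So it can simulate the given policy and copy its releases. □

We assume full speed from now on. The departure time of a job then does not depend on later releases, since all lags $\ell$ are nonnegative. Put
$$\theta=\frac{c}{\alpha+c}.$$
By (2),
$$\tilde\mu^u-c\tilde L^u=(\alpha+c)\,E_u\sum_k\left(e^{-\alpha C_k}-\theta e^{-\alpha R_k}\right). \tag{5}$$
The terms with $k\le0$ do not depend on the policy. Problem (1) thus amounts to maximizing
$$J_\theta=E\sum_{k\ge1}\left(e^{-\alpha C_k}-\theta e^{-\alpha R_k}\right).$$
All these sums converge absolutely, because $E\sum_n e^{-\alpha\tau_n}\le1/(1-\beta)$.

Let $\rho(s)=E\,e^{-\alpha C_1}$ for a job released at time $0$ in state $s$. Let $Qf(s)=E[e^{-\alpha\tau_1}f(s_1)]$, where $s_1$ is the state at $\tau_1$ if nothing is released in $s$. We have a decision process with two actions, bounded rewards and contraction modulus $\beta$. By standard discounted dynamic programming (Blackwell 1965), the optimal value of $J_\theta$ is the unique bounded solution of
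$$V=\max\{V^0,V^1\},\qquad V^0(s,\theta)=QV(s,\theta),\qquad V^1(s,\theta)=\rho(s)-\theta+V^0(s^+,\theta). \tag{6}$$
A full-speed policy is optimal exactly when it almost surely chooses a maximizing action at every opportunity. The *marginal value of a release*,
$$\delta(s,\theta)=V^1(s,\theta)-V^0(s,\theta),$$
is measurable in $s$ and continuous in $\theta\in[0,1]$.

## 4 Model analysis via the Index Threshold Property

Let $g=\max_i E\,e^{-\alpha S_i}<1$. Our main result is the following.

**Theorem 1 (Index Threshold Property: Time-discounted Case)** *Under Assumption 1, the network has the Index Threshold Property. Its index $\gamma$ satisfies:*

(a) *a release in state $s$ is strictly optimal if $c<\gamma(s)$, and strictly suboptimal if $c>\gamma(s)$;*

(b) *$\gamma(s')\ge\gamma(s)$ whenever $s'\succeq s$;*

(c) *$\gamma(s)\le\alpha/\left(g^{-\max(|s|,1)}-1\right)$.*

The proof is in Section 5. The next theorem, proved in Section 6, shows that no distribution can be added to Assumption 1.

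**Theorem 2 (Necessity of IFR)** *Let $F$ be any distribution on $(0,\infty)$ that is not IFR. There is a network with one station of distribution $F$ and two deterministic stations, together with a schedule of three opportunities, a discount rate, a state $s$ and costs $0<c<c'$, such that a release in $s$ is strictly suboptimal at $c$ and strictly optimal at $c'$. In particular, the Index Threshold Property fails.*

Theorem 1 has two consequences for the performance region.

**Corollary 1 (Min WIP Characterization)** *Under Assumption 1, parts (a) and (b) of Proposition 1 hold for every initial state.*

**Proof**
We must check continuity. As $c'\downarrow c$ or $c'\uparrow c$, the indicator of $\{\gamma>c'\}$ converges pointwise to that of $\{\gamma>c\}$ or $\{\gamma\ge c\}$, respectively. On each sample path, the first $n$ decisions therefore eventually agree with those of the limiting policy. Later releases contribute $O(\beta^n)$ to both performance measures. □

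**Corollary 2 (Threshold Property and LP Formulation)** *Suppose all processing times are exponential, there are finitely many phases, and all gaps are finite. Then, for every initial state, the Threshold Property holds for a sequence of policies "release when $\gamma(s)\ge c^b$", preceded by the no-release policy. Hence (3) is an exact formulation of (1).*

This is proved at the end of Section 5.

**Remarks:**

1. The index depends on neither the cost nor the initial state. Each optimal policy moves a threshold along the same ranking.
2. We do not claim that WIP caps are optimal in networks. By (c), each optimal release region lies below some WIP cap. By (b), it is preserved when work advances.
3. For a single exponential server with Poisson input, $\succeq$ is the reversed order of queue lengths, so index thresholds are WIP caps.

## 5 Diminishing returns under increasing failure rates

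The following lemma, proved in Appendix A, puts all release rules on one probability space. Minima $\wedge$, maxima $\vee$ and inequalities between sequences are taken term by term.

**Lemma 2 (Common Sample Paths)** *Suppose Assumption 1 holds, and fix the initial phase. There is a probability space carrying the opportunities, a class $\mathcal R$ of random release sequences $R=(R_k)_{k\ge1}$, and departure times $C_k(s,R)$ for each initial state $s$, with the following properties.*

(a) *$\mathcal R$ is closed under $\wedge$ and $\vee$, and contains the sequence that uses every opportunity.*

(b) *$V^1(s,\theta)$ is the maximum of $J_\theta(s,R)$ over $R\in\mathcal R$ with $R_1=0$. Likewise, $V^0(s,\theta)$ is the maximum over $R\in\mathcal R$ with $R_1\ge\tau_1$.*

(c) *If $s'\succeq s$ and $R'\le R$, then $C_k(s',R')\le C_k(s,R)$.*

(d) *If $s'\succeq s$, then $C_k(s,R\vee R')\le C_k(s,R)\vee C_k(s',R')$ for all $R,R'\in\mathcal R$.*

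One inequality now gives diminishing returns in both the cost and the state.

**Proposition 2 (Diminishing Returns)** *Under Assumption 1, if $s'\succeq s$ and $0\le\theta'\le\theta\le1$, then*
$$\delta(s',\theta')-\delta(s,\theta)\ge(1-\beta)(\theta-\theta'). \tag{7}$$

**Proof**
Let $R$ attain $V^1(s,\theta)$, and let $R'$ attain $V^0(s',\theta')$. Use $R\wedge R'$ from $s'$ and $R\vee R'$ from $s$. The first sequence releases at time $0$ and the second does not. By Lemma 2(a, b),
$$V^1(s',\theta')+V^0(s,\theta)\ge J_{\theta'}(s',R\wedge R')+J_\theta(s,R\vee R'). \tag{8}$$

We compare departures first. Lemma 2(c) gives $C_k(s',R\wedge R')\le C_k(s,R)\wedge C_k(s',R')$. Together with Lemma 2(d), this yields
$$e^{-\alpha C_k(s',R\wedge R')}+e^{-\alpha C_k(s,R\vee R')}\ge e^{-\alpha C_k(s,R)}+e^{-\alpha C_k(s',R')} .$$

For releases, put $A(R)=E\sum_{k\ge1}e^{-\alpha R_k}$. Since $A(R\wedge R')+A(R\vee R')=A(R)+A(R')$, we have
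$$\theta'A(R\wedge R')+\theta A(R\vee R')=\theta A(R)+\theta'A(R')-(\theta-\theta')\left[A(R)-A(R\vee R')\right].$$
Every job contributes a nonnegative amount to the bracket. Job $1$ contributes at least $1-\beta$, because $R_1=0$ and $R_1'\ge\tau_1$.

The right side of (8) is therefore at least $V^1(s,\theta)+V^0(s',\theta')+(1-\beta)(\theta-\theta')$. Rearranging gives (7). □

**Lemma 3 (Range of the Marginal Value)** *Under Assumption 1,*
$$\delta(s,0)\ge0\qquad\text{and}\qquad\delta(s,\theta)\le g^{\max(|s|,1)}-\theta .$$
*If all processing times are exponential, then $\delta(s,0)>0$.*

**Proof**
By Lemma 2(c), using every opportunity minimizes every departure time. Hence $\delta(s,0)\ge0$. With exponential times, a job released at time $0$ departs before $\tau_1$ with positive probability, so the inequality is strict.

Since $s\succeq s^+$, Lemma 2(b, c) gives $V^0(s^+,\theta)\le V^0(s,\theta)$. By (6), $\delta(s,\theta)\le\rho(s)-\theta$. Finally, take a station with $x_i=|s|$. It must perform at least $\max(|s|,1)$ complete operations before the new job departs. Thus $\rho(s)\le g^{\max(|s|,1)}$. □

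**Proof of Theorem 1**
By (7), the continuous function $\delta(s,\cdot)$ is strictly decreasing. By Lemma 3 it has a unique zero $\theta^*(s)$, which lies in $[0,g^{\max(|s|,1)}]$. Define
$$\gamma(s)=\frac{\alpha\,\theta^*(s)}{1-\theta^*(s)} .$$
Then $\delta(s,c/(\alpha+c))$ has the sign of $\gamma(s)-c$. This shows that $\gamma$ is measurable, that (a) holds, and that $u_c$ and $u_{c-}$ always choose maximizing actions in (6). Part (b) follows from (7) with $\theta'=\theta$. Part (c) is the bound on $\theta^*$. □

**Proof of Corollary 2**
Elapsed work is irrelevant for exponential times, so the state reduces to $(\xi,x)$. By Theorem 1(c), each set $\{\gamma>c\}$ lies in some $\{|s|<K\}$, and hence is finite.

With positive probability no operation ends by time $\tau_K$. On that event $u_c$ refuses at least one opportunity. Since $\delta(\cdot,0)>0$, the policy $u_c$ does not maximize throughput. Proposition 1(c) now applies. □

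**Remark:** In the setting of Corollary 2, the index can be generated by the adaptive-greedy rule of Niño-Mora (2001, 2002). Let $\theta_1>\theta_2>\cdots$ be the values of $\theta^*$, put $\theta_0=1$, and let $D_n=\{\theta^*\ge\theta_n\}$. Write $p_n(s)-\theta w_n(s)$ for the gain from releasing in $s$ when all later releases are made exactly on $D_n$. For $\theta\in[\theta_{n+1},\theta_n]$ this gain equals $\delta(s,\theta)$, so (7) gives $w_n\ge1-\beta$. Consequently
$$\theta_{n+1}=\max_{s\notin D_n}\ p_n(s)/w_n(s),$$
and $D_{n+1}$ is obtained by adding the maximizers to $D_n$.

## 6 Necessity of increasing failure rates

Without IFR, starting a job earlier may reveal that it is a long one, and so prevent a later release. An early release can then reduce the total discounted number of releases, and become more attractive as the cost rises. We build this effect from an arbitrary violation of IFR. The violation is detected by a transform of residual life, in the spirit of the characterization of IFR by Belzunce et al. (2004).

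**Proof of Theorem 2**

*Step 1: Parameters.* Let $S$ have distribution $F$, and let $X_a$ be distributed as $S-a$ given $S>a$. Since $F$ is not IFR, there are $0\le a_0<a_1$ and $d>0$ with $\bar F(a_1)>0$ and $P(X_{a_0}\le d)>P(X_{a_1}\le d)$. Define
$$\psi(a)=E\,e^{-\alpha\max(X_a,d)},\qquad \chi(a)=E\,e^{-\alpha\max(S-a,d)}=F(a)e^{-\alpha d}+\bar F(a)\psi(a).$$
As $\alpha\to\infty$, we have $e^{\alpha d}\psi(a)\to P(X_a\le d)$. We can therefore fix $\alpha$ such that
$$\psi(a_0)>\psi(a_1),\qquad\psi(a_0)>2e^{-2\alpha d},\qquad e^{\alpha d}>2 .$$

Divide $[a_0,a_1]$ into equal steps of length $\sigma$, where $e^{\alpha\sigma}\le2$. Let $a'$ be the first grid point with $\psi(a')<\psi(a_0)$, and let $a=a'-\sigma$. In this section put $g=E\,e^{-\alpha S}$ and $G=ge^{-\alpha d}$. Since $\psi(a_0)\le\psi(a)\le e^{-\alpha d}$, the open interval
$$I=\left(g\max\{\psi(a'),2e^{-2\alpha d}\},\ g\psi(a)\right)$$
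is a nonempty subset of $(0,G)$.

*Step 2: The network.* Stations 1 and 3 have deterministic requirement $d$, and station 2 has distribution $F$. Besides the arcs $(i,i,1)$, take $(1,2,0)$ and $(3,1,1)$. The initial state $s$ has one job. It is finished at stations 1 and 2, and has remaining work $r\in(0,d)$ at station 3. We choose $r$ in Step 4.

Stations 1 and 3 process new jobs in lockstep. New jobs thus see a deterministic station that becomes available at time $r$, followed by station 2. The opportunities are
$$0,\qquad t_1=r+\sigma,\qquad t_2=t_1+d+a=r+d+a' .$$

*Step 3: The two values.* Let $\theta\in I$. Suppose first that we refuse at time $0$. A job released at $t_1$ earns $e^{-\alpha t_1}(G-\theta)$, and reaches station 2 at time $t_2-a$. A further job released at $t_2$ earns $e^{-\alpha t_2}(G-\theta)$ if the first has left, and $e^{-\alpha t_2}(g\psi(a)-\theta)$ otherwise. Both amounts are positive. Refusing at $t_1$ earns at most $e^{-\alpha t_2}(G-\theta)$ in all, which is worse. Hence
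$$V^0(s,\theta)=e^{-\alpha t_1}(G-\theta)+e^{-\alpha t_2}(g\chi(a)-\theta).$$

Suppose next that we release at time $0$. This job earns $e^{-\alpha r}G-\theta$, and reaches station 2 at time $t_2-a'$. A job released at $t_1$ could not start before $r+d$, so it would earn at most
$$e^{-\alpha r}\left(ge^{-2\alpha d}-\theta e^{-\alpha\sigma}\right)<0 .$$
It would reveal nothing about the first job, and could only delay a later one. So we refuse at $t_1$. Since $g\psi(a')<\theta<G$, we release at $t_2$ exactly when the first job has left. Hence
$$V^1(s,\theta)=e^{-\alpha r}G-\theta+e^{-\alpha t_2}F(a')(G-\theta).$$

Subtracting, and using $F(a')G=g\chi(a')-g\bar F(a')\psi(a')$, we obtain
$$\delta(s,\theta)=e^{-\alpha r}(B_0+B_1\theta)-\theta\qquad\text{for }\theta\in I, \tag{9}$$
where
$$B_0=G(1-e^{-\alpha\sigma})+ge^{-\alpha(d+a')}\left[\chi(a')-\chi(a)-\bar F(a')\psi(a')\right],$$
$$B_1=e^{-\alpha\sigma}+e^{-\alpha(d+a')}\bar F(a')<2 .$$
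None of $I$, $B_0$ and $B_1$ depends on $r$.

*Step 4: An upward crossing.* We have
$$0\le\chi(a')-\chi(a)\le\alpha\sigma,\qquad \bar F(a')\psi(a')\ge E\left[e^{-\alpha(S+d)};\,S>a_1\right]>0 .$$
The second bound does not depend on $\sigma$, and $a'\le a_1$. So we can take $\sigma$ small enough that $B_0<0$. Choose any $\theta_0\in I$. Then
$$B_0+B_1\theta_0-\theta_0=(G-\theta_0)(1-e^{-\alpha\sigma})+e^{-\alpha(d+a')}\left[g\,(\chi(a')-\chi(a))+\bar F(a')(\theta_0-g\psi(a'))\right]>0 .$$

Define $r$ by $e^{\alpha r}=B_1+B_0/\theta_0$. Then $1<e^{\alpha r}<B_1<2<e^{\alpha d}$, so $r\in(0,d)$. By (9), $\delta(s,\cdot)$ vanishes at $\theta_0$ and has slope $e^{-\alpha r}B_1-1>0$ on $I$. It is negative just below $\theta_0$ and positive just above. Since $c=\alpha\theta/(1-\theta)$ increases with $\theta$, the theorem follows. □

## 7 The single queue: Necessary and sufficient conditions

In the Chen-Yao model, the controller chooses arrival and departure intensities $0\le\lambda(t)\le\bar\lambda_{L(t)}$ and $0\le\mu(t)\le\bar\mu_{L(t)}$. All capacities are positive except $\bar\mu_0=0$. We assume only that $\Lambda=\sup_l\bar\lambda_l<\infty$. The $b$-threshold policy uses full output capacity and input intensity $\bar\lambda^b_l=\bar\lambda_l1\{l<b\}$.

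A first superscript now denotes the initial queue length, and $b=\infty$ denotes the uncontrolled queue. Write $\Delta\bar\mu_l=\bar\mu_l-\bar\mu_{l-1}$, and similarly $\Delta\bar\lambda_l$. Define an increasing sequence of weights by
$$q_0=0,\qquad q_1=1,\qquad\bar\mu_l(q_{l+1}-q_l)=\bar\lambda_{l-1}(q_l-q_{l-1})+\alpha q_l\quad(l\ge1),$$
and put
$$c^b=\frac{\sum_{l=1}^b q_l\,\Delta\bar\mu_l}{\sum_{l=1}^b q_l}. \tag{10}$$

**Theorem 3 (Characterization of the Threshold Property)** *Suppose input capacities are bounded and $\alpha>0$. For any given initial state $k$, the $b$-threshold policies have the Threshold Property if and only if both of the following hold:*

(T1) *$\Delta\bar\mu_{b+1}<c^b$ for all $b\ge1$, and $c^b\to0$;*

(T2) *$\tilde\mu^{l,\infty}-\tilde\mu^{l-1,\infty}\le\alpha$ for all $l\ge1$.*

Condition (T2) says that one more initial customer adds at most one discounted departure to the uncontrolled queue.

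**Proof**
Let $\tilde V^{l,b}=\tilde\mu^{l,b}-c\tilde L^{l,b}$, and write
$$v_l^b(c)=(\tilde V^{l,b}-\tilde V^{l-1,b})/\alpha=p_l^b-c\,w_l^b .$$
We use two identities from Niño-Mora (1998, Lemma 8 and Theorem 5), the first due to Chen and Yao:
$$(\bar\lambda^b_{l-1}+\bar\mu_l+\alpha)v_l^b-\bar\lambda^b_lv^b_{l+1}-\bar\mu_{l-1}v^b_{l-1}=\Delta\bar\mu_l-c, \tag{11}$$
$$\tilde V^{k,u}-\tilde V^{k,b}=\alpha E_u\!\int_0^\infty\! e^{-\alpha t}\Big[(\lambda(t)-\bar\lambda^b_{L(t)})\,v^b_{L(t)+1}+(\mu(t)-\bar\mu_{L(t)})(1-v^b_{L(t)})\Big]dt . \tag{12}$$
Neither needs a shape assumption. Identity (11) is a difference of evaluation equations. Identity (12) is Dynkin's formula, which applies because $\tilde V^{l,b}=O(l)$ and arrivals are dominated by a Poisson process of rate $\Lambda$.

*Condition (P1).* Let $M_b$ be the matrix of equations (11) for $1\le l\le b$. Its off-diagonal entries are nonpositive and its column sums are positive, so $M_b^{-1}\ge0$. Thus $w_l^b>0$ for $l\le b$, and then for all $l$ by (11).

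The definition of the weights gives $(q_1,\dots,q_b)M_b=(0,\dots,0,\bar\mu_bq_{b+1})$. Hence
$$\bar\mu_bq_{b+1}\,v_b^b(c)=(c^b-c)\sum_{l=1}^bq_l .$$
Apply (12) to the $(b-1)$-threshold policy, which visits state $b-1$ with positive probability. We obtain
$$\tilde V^{k,b}(c)-\tilde V^{k,b-1}(c)=\kappa^{k,b}(c^b-c), \tag{13}$$
where $\kappa^{k,b}>0$ does not depend on $c$. So WIP increases strictly with $b$, and the slopes in (P1) are the numbers (10). Also, $c^{b+1}$ is a strict convex combination of $c^b$ and $\Delta\bar\mu_{b+1}$. Therefore (P1) is equivalent to (T1).

*Condition (P2).* Assume (T1), and put $z_l^b=v_l^b(c^b)$. By (13), policies $b$ and $b+1$ have equal values at $c^{b+1}$ from every state. Thus
$$z_l^{b+1}=z_l^b+(c^b-c^{b+1})\,w_l^b\ge z_l^b .$$
Since $z_l^l=0$, we have $z_l^b\ge0$ for $l\le b$ and $z_l^b\le0$ for $l>b$.

If $z_l^b\le1$ for all $l$, the integrand in (12) is nonpositive at $c=c^b$, so policy $b$ is optimal. If instead $z_l^b>1$ for some $l$, then $l\le b$. Modify policy $b$ by shutting off output in state $l$. The modified policy reaches $l$ with positive probability, and (12) shows that it is strictly better. So (P2) holds exactly when $\lim_b z_l^b\le1$ for all $l$.

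Finally, $\tilde L^{l,b}\le l+\Lambda/\alpha$, so $c^bw_l^b\to0$. Poisson domination also gives $\tilde\mu^{l,b}\to\tilde\mu^{l,\infty}$. Hence $\lim_b z_l^b=(\tilde\mu^{l,\infty}-\tilde\mu^{l-1,\infty})/\alpha$, and (P2) is equivalent to (T2). □

**Corollary 3 (Explicit Conditions)** *With bounded input capacities, (T1) holds if $\Delta\bar\mu_1>\Delta\bar\mu_2\ge\Delta\bar\mu_3\ge\cdots$ and $\Delta\bar\mu_l\to0$. Condition (T2) holds if $\Delta\bar\lambda_l\le\alpha$ for all $l$.*

**Proof**
The first claim follows from (10), since $\sum_l q_l=\infty$. For the second, the $l$th entry of $M_b(\mathbf 1-p^b)$ is $\alpha-\Delta\bar\lambda_l+\bar\lambda_b1\{l=b\}\ge0$. Hence $p_l^b\le1$ for $l\le b$. Let $b\to\infty$. □

**Remarks:**

1. Apart from the tie in Remark 2, Corollary 3 contains Theorem 2 of Niño-Mora (1998), which assumes $\Delta\bar\lambda_l\le0$. Theorem 3 requires neither concave output nor monotone input capacities.
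2. The assumptions of that paper allow $\Delta\bar\mu_2=\Delta\bar\mu_1$. Then $c^1=c^2$, so the strict decrease in (P1) fails. The argument above still gives (P2), and (P1) with nonincreasing slopes.

## 8 The time-average case

We return to networks. Let $\bar\mu^u$ and $\bar L^u$ be the long-run expected departure rate and mean WIP. We consider the policies for which these limits exist and are finite, and read Definition 1 and Proposition 1 with these measures.

**Theorem 4 (Index Threshold Property: Time-average Case)** *Suppose Assumption 1 holds and the opportunities after time $0$ form a Poisson process of rate $\lambda$. Then the Index Threshold Property holds for $(\bar\mu^u,\bar L^u)$, with an index $\gamma_0$ that is monotone as in Theorem 1(b). Parts (a) and (b) of Proposition 1 hold as well.*

**Proof**
We attach a subscript $\alpha\in(0,1]$ to discounted quantities.

*Step 1: Bounded WIP.* By concavity, $1-g_\alpha\ge\alpha(1-g_1)$. Also $g_\alpha^{-n}-1\ge n(1-g_\alpha)$. Theorem 1(c) thus gives $\gamma_\alpha(s)\le\kappa/\max(|s|,1)$, where $\kappa=1/(1-g_1)$. Fix an integer $K>\kappa/c$ that exceeds the initial WIP. On $\mathcal S_K=\{|s|\le K\}$, equation (6) holds with the release action removed when $|s|=K$.

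*Step 2: A uniform contraction.* The function $W_\alpha=(1+c/\alpha)V_\alpha$ satisfies this equation with release reward
$$r_\alpha(s)=E\left[e^{-\alpha C_1}-c\,(1-e^{-\alpha C_1})/\alpha\right].$$
Under IFR, residual requirements are stochastically smaller than new ones, and all moments are finite. The time needed to empty the network is at most its total remaining work. Two facts follow:

- $r_\alpha\to r_0=1-cEC_1$ uniformly on $\mathcal S_K$ as $\alpha\to0$.
- If $o$ is the empty state, there is $\epsilon>0$ with $Q_\alpha(s,\{o\})\ge\epsilon$ for all $s\in\mathcal S_K$ and $\alpha\in[0,1]$.

As in Ross (1968), we remove this common mass. Put $\hat Q_\alpha f=Q_\alpha f-\epsilon f(o)$, and consider
$$U(s)=\max\{\hat Q_\alpha U(s),\ r_\alpha(s)+\hat Q_\alpha U(s^+)\}, \tag{14}$$
again with no release when $|s|=K$. This is a contraction of modulus at most $1-\epsilon$, even at $\alpha=0$. Moreover $\|Q_\alpha-Q_0\|\le\alpha/\lambda$. So its solution $U_\alpha$ converges uniformly to $U_0$, and $U_0$ is continuous in $c$. For $\alpha>0$, substitution with $\beta=\lambda/(\lambda+\alpha)$ shows that
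$$W_\alpha=U_\alpha+\frac{\lambda+\alpha}{\alpha}\,\epsilon\,U_\alpha(o). \tag{15}$$

*Step 3: The index.* By (15), for $|s|<K$,
$$(1+c/\alpha)\,\delta_\alpha\!\left(s,\tfrac{c}{\alpha+c}\right)\ \longrightarrow\ v(s,c):=r_0(s)+Q_0U_0(s^+)-Q_0U_0(s).$$
The left side does not involve $K$. Hence $v$ is defined for all $s$ and $c>0$, and is continuous in $c$. By Proposition 2, $v(s,c)/c=\lim\delta_\alpha/\alpha$ is nonincreasing in $c$ and monotone in $\succeq$.

Put $\gamma_0(s)=\sup\{c>0:v(s,c)>0\}$, with $\sup\emptyset=0$. Then $\gamma_0$ is monotone and $\gamma_0(s)\le\kappa/\max(|s|,1)$. Furthermore, $v>0$ for $c<\gamma_0(s)$, $v=0$ at $c=\gamma_0(s)$ if this is positive, and $v\le0$ for larger $c$. So both $u_c$ and $u_{c-}$ attain the maximum in (14) at $\alpha=0$.

*Step 4: Optimality.* Consider a policy that releases on a set $D\subseteq\{|s|<K\}$. Let $\hat P_D$ be its transition kernel between opportunities, less the mass $\epsilon$ at $o$. This chain is uniformly ergodic, with stationary law
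$$\pi_D=\epsilon\sum_{n\ge0}\hat P_D^{\,n}(o,\cdot). \tag{16}$$
Since WIP is bounded, counting each job at its release gives
$$\bar\mu=\lambda\,\pi_D(D),\qquad\bar L=\lambda\int_D E[C_1\mid s]\,\pi_D(ds).$$
For $u_c$ and $u_{c-}$, integrating (14) at $\alpha=0$ against $\pi_D$ yields $\bar\mu-c\bar L=\lambda\epsilon\,U_0(o)$.

On the other hand, the initial jobs contribute $o(1)$ to (5) as $\alpha\to0$. So (15) gives $\tilde V^*_\alpha(c)\to\lambda\epsilon\,U_0(o)$. By the Abelian theorem, every policy under consideration satisfies
$$\bar\mu^u-c\bar L^u=\lim_{\alpha\to0}(\tilde\mu^u-c\tilde L^u)\le\lambda\epsilon\,U_0(o).$$
This proves optimality.

If the indicators of the release sets converge pointwise, each term of (16) converges in total variation, by dominated convergence. The series is geometrically dominated. Performance is therefore continuous, and Proposition 1 applies. □

## A Sample path analysis of release policies

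This appendix proves Lemma 2.

### Monotone completion maps

Let $\omega_i\le\infty$ be the right endpoint of the support of $F_i$. Under IFR, $-\log\bar F_i$ is convex on $[0,\omega_i)$ (Barlow and Proschan 1975). Hence
$$\bar F_i(t)=\exp\Big(-\int_0^th_i(y)\,dy\Big)\qquad(0\le t<\omega_i),$$
with $h_i$ finite and nondecreasing. There may be an atom at $\omega_i$.

Give each operation $(i,k)$ a unit-rate Poisson process $\Pi_{ik}$ on $(0,\infty)^2$. These processes are independent of each other and of the opportunities. For a start time $T>-\omega_i$, let $\Phi_{ik}(T)$ be the first $t>\max(T,0)$ such that either

- $t\ge T+\omega_i$, or
- $t<T+\omega_i$ and $\Pi_{ik}$ has a point $(t,y)$ with $y\le h_i(t-T)$.

Put $\Phi_{ik}(\infty)=\infty$. The Poisson avoidance probabilities show that $\Phi_{ik}(T)-T$ has law $F_i$ for $T\ge0$. They also show that $\Phi_{ik}(-a)$ has the residual law at age $a$.

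*Each map $\Phi_{ik}$ is nondecreasing.* To see this, let $T\le T'$, and let $t$ qualify for $T'$. If $t\ge T+\omega_i$, it qualifies for $T$. Otherwise there is a point $(t,y)$ with $y\le h_i(t-T')\le h_i(t-T)$, and again it qualifies for $T$.

### Release sequences

Let $\mathcal G_n$ be generated by the opportunity times and phases up to $\tau_n$, and by all Poisson points with time coordinate at most $\tau_n$. Let $\mathcal R$ consist of the sequences $R_k=\tau_{N_k}$, where the $N_k$ are $(\mathcal G_n)$-stopping times that increase strictly until they reach $\infty$. Here $\tau_\infty=\infty$. Termwise minima and maxima preserve both requirements, which proves Lemma 2(a).

In an initial state $s$, label the last released job $0$, and put $R_k=0$ for $k\le0$. Operation $(i,k)$ is *finished* if $k\le-x_i$. It is *in progress* if it is unfinished, $k\le0$, and all its predecessors are finished; this forces $k=1-x_i$. Otherwise it is *waiting*.

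Set $C_{ik}=0$ for finished operations. For the others set $C_{ik}=\Phi_{ik}(T_{ik})$, where
$$T_{ik}=\begin{cases}-a_i&\text{if in progress},\\ \max\{R_k,\ \max_{(j,i,\ell)}C_{j,k-\ell}\}&\text{if waiting}.\end{cases} \tag{17}$$
Finally, let $C_k(s,R)=\max_iC_{ik}$. The recursion runs through the jobs in order and, within a job, in an order compatible with the zero-lag arcs. All inductions below use this order.

**Proof of Lemma 2(b)**
The state at $\tau_n$ and the decision taken there are $\mathcal G_n$-measurable. Given $\mathcal G_n$, the points after $\tau_n$ form fresh Poisson processes, independent of the future opportunities.

The start time of a released, unfinished operation is determined by $\mathcal G_n$ and the Poisson processes of earlier operations. So, given $\mathcal G_n$, the remaining durations of these operations are independent and have their proper new or residual laws. The conditional release reward and transition kernel are therefore $\rho-\theta$ and $Q$, for every $R\in\mathcal R$.

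Iterating (6), with a remainder of order $\beta^n$, now bounds $J_\theta(s,R)$ by $V^1(s,\theta)$ or $V^0(s,\theta)$, according to the first decision. Choosing maximizing actions after time $0$ defines a sequence in $\mathcal R$ that attains the bound. □

### Basic inequalities

Let $s'\succeq s$. An operation that is unfinished in $s'$ is unfinished in $s$. Consequently, an operation that is waiting in $s'$ is waiting in $s$. Unprimed times refer to $(s,R)$ and primed times to $(s',R')$.

**Proof of Lemma 2(c)**
We show that $C'_{ik}\le C_{ik}$ by induction. This is clear if the operation is finished in $s'$.

Suppose it is in progress in $s'$. If it is waiting in $s$, then $T'_{ik}\le0\le T_{ik}$. If it is in progress in $s$, then $x_i=x_i'$, so $T'_{ik}=-a_i'\le-a_i=T_{ik}$.

If it is waiting in both states, then $T'_{ik}\le T_{ik}$ by (17) and the induction hypothesis. In each case, monotonicity of $\Phi_{ik}$ completes the step. □

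**Proof of Lemma 2(d)**
Let a superscript $\vee$ refer to $(s,R\vee R')$. We show that $C^\vee_{ik}\le C_{ik}\vee C'_{ik}$ by induction. If the operation is finished or in progress in $s$, then $C^\vee_{ik}=C_{ik}$. Otherwise, (17) and the induction hypothesis give
$$T^\vee_{ik}\le T_{ik}\vee\max\Big\{R_k',\ \max_{(j,i,\ell)}C'_{j,k-\ell}\Big\}.$$

If the operation is waiting in $s'$, the last maximum is $T'_{ik}$. Monotonicity then gives $C^\vee_{ik}\le\Phi_{ik}(T_{ik}\vee T'_{ik})=C_{ik}\vee C'_{ik}$. If it is not waiting in $s'$, then $k\le0$ and its predecessors are finished in $s'$. The last maximum is then $0$, so $C^\vee_{ik}\le C_{ik}$.

Taking the maximum over $i$ finishes the proof. □

## References

[1] Altman, E., B. Gaujal and A. Hordijk (2000). Admission control in stochastic event graphs. *IEEE Trans. Automat. Control* **45** 854-867.

[2] Baccelli, F., G. Cohen, G.J. Olsder and J.-P. Quadrat (1992). *Synchronization and Linearity.* Wiley, Chichester.

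[3] Barlow, R.E. and F. Proschan (1975). *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, New York.

[4] Belzunce, F., X. Gao, T. Hu and F. Pellerey (2004). Characterizations of the hazard rate order and IFR aging notion. *Statist. Probab. Lett.* **70** 235-242.

[5] Blackwell, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.* **36** 226-235.

[6] Chen, H. and D.D. Yao (1990). Optimal intensity control of a queueing system with state-dependent capacity limit. *IEEE Trans. Automat. Control* **35** 459-464.

[7] Glasserman, P. and D.D. Yao (1994). Monotone optimal control of permutable GSMPs. *Math. Oper. Res.* **19** 449-476.

[8] Johansen, S.G. and S. Stidham (1980). Control of arrivals to a stochastic input-output system. *Adv. Appl. Probab.* **12** 972-999.

[9] Lindvall, T. (1986). On coupling of renewal processes with use of failure rates. *Stochastic Process. Appl.* **22** 1-15.

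[10] Niño-Mora, J. (1998). On the throughput-WIP trade-off in queueing systems, diminishing returns and the Threshold Property: A linear programming approach. Economics Working Paper 276, Universitat Pompeu Fabra.

[11] Niño-Mora, J. (2001). Restless bandits, partial conservation laws and indexability. *Adv. Appl. Probab.* **33** 76-98.

[12] Niño-Mora, J. (2002). Dynamic allocation indices for restless projects and queueing admission control: A polyhedral approach. *Math. Program.* **93** 361-413.

[13] Niño-Mora, J. (2006). Restless bandit marginal productivity indices, diminishing returns, and optimal control of make-to-order/make-to-stock M/G/1 queues. *Math. Oper. Res.* **31** 50-84.

[14] Niño-Mora, J. (2023). Markovian restless bandits and index policies: A review. *Mathematics* **11** 1639.

[15] Ross, S.M. (1968). Arbitrary state Markovian decision processes. *Ann. Math. Statist.* **39** 2118-2122.

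[16] Topkis, D.M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* **26** 305-321.

[17] Veatch, M.H. and L.M. Wein (1992). Monotone control of queueing networks. *Queueing Systems* **12** 391-408.

[18] Weber, R.R. and S. Stidham (1987). Optimal control of service rates in networks of queues. *Adv. Appl. Probab.* **19** 202-218.

[19] Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* **25A** 287-298.
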